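# What Hidden Markov Model Estimation Determines About the Q-function of a POMDP

Claude

*Autonomous unpublished manuscript*

**Abstract.** One way to control a partially observable Markov decision process (POMDP) is to fit a hidden-state model, compute the Q-function that would be optimal if its state were observed, and average that function over the state belief. We ask how much of this Q-function the data determine. Among the finite models that reproduce the law of the data exactly, the normalized value $\lim_{\gamma\to1}(1-\gamma)Q^*$ fills an interval, and we find both ends. The lower end is the best average reward attainable from observations and noise-free rewards. The upper end is given by a Perron root formula. When the minimum in that formula is attained, the best $N$-state models miss the upper end by an amount between the orders $N^{-2}$ and $N^{-1}$, and neither exponent can be improved. Whenever the interval is not a point, every policy based on a finite window of observations is, for $\gamma$ near one, the belief-weighted greedy policy of a model that fits the data exactly.

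## I. Introduction

Reinforcement learning with incomplete observation is often reduced to the fully observed case. The learner estimates a model with a hidden state and solves the Bellman equation on that state. It then acts greedily on the average of the resulting Q-function over the state belief. This rule is known as QMDP [2].

In [1], Yoon, Lee and Hovakimyan carry out this program online with a recursive hidden Markov model (HMM) estimator. They test their algorithm by comparing its value of $\max_{s,a}Q(s,a)$ with that of a learner who sees the state. In their experiment the fitted model has the true number of states, which is rarely known in practice. The likelihood depends only on the law of the data, whereas $Q^*$ depends on the hidden states used to explain that law. We therefore ask: *which values of $Q^*$, and which controllers, come from models that fit the data perfectly?*

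The ambiguity can be large. Suppose that there are two actions and that, whatever the learner does, the noise-free rewards are independent bits of mean $(2-\sqrt3)/4\approx0.067$. We will see that finite models producing exactly these data have every optimal average reward in $[(2-\sqrt3)/4,\ 1/2)$, and no other.

That different HMMs can have the same law is classical [3]. In [4], the authors recover a POMDP under rank conditions, up to a partition into states with equal observation laws. They also exhibit equivalent POMDPs with different dynamics. In [5], a small likelihood gap is shown to imply parameter recovery when the state space is given and suitable rank conditions hold. In [6], the author shows that beliefs which are accurate for the observable process can give wrong roll-out values. These results show when a latent quantity can or cannot be recovered, but do not give its range over the equivalent models.

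A second line of work moves future randomness into the state. This turns a POMDP into a deterministic one [7], [8], and revealing that randomness gives information relaxation bounds [9] and values of lookahead [10]. Such values depend on how the outcomes of different actions are coupled. For a single decision, the extreme couplings are the comonotone one and the maximally dependent one of [11]. Our problem is to optimize over all dynamic couplings that a finite hidden state can carry.

The main contribution of this paper is the exact range of the normalized Q-function. We also bound the number of states needed to approach its upper end, and show that the induced controller is essentially arbitrary. To our knowledge these questions have not been treated before. The results concern the target of the algorithm in [1], so they apply to any method that estimates this target from the same data.

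Several ingredients are borrowed. The formula for the upper end is that of the speed of a multitype branching random walk [12], and it resembles the entropy constraint on an informed player in [13]. The cost $L^{-2}$ of confinement to a strip of width $L$ goes back to [14]. We enlarge models by the intertwining relation of [15], and the controller construction adapts the trigger strategies of repeated games.

Section II defines equivalent models. Section III presents the results, Section IV applies them to the example of [1], and Section V concludes. The longer proofs are in the Appendix.

## II. Equivalent POMDPs under a Behavior Policy

### A. Finite models and their Q-functions

We use the model class of [1]. Fix an action set $\mathcal A=\{1,\dots,K\}$ with $K\ge2$, an observation set $\mathcal O=\{1,\dots,J\}$, and a noise level $\sigma$. A *model* $\mathcal M$ has a finite state set $\mathcal S$ of size $I$, an initial law $u_0$, transition probabilities $T_a(s,s')$, observation probabilities $O(o,s)$, and mean rewards $r(s,a)$.

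At time $n$ the agent sees $o_n\sim O(\cdot,s_n)$ and chooses $a_n$. It receives $r_n$, which is $\bar r_n:=r(s_n,a_n)$ plus independent $\mathcal N(0,\sigma^2)$ noise. Write $y_n=(o_n,a_n,r_n)$ and $R_n=\sum_{j<n}\bar r_j$.

The Q-function of the model solves
$$Q^*_\gamma(s,a)=r(s,a)+\gamma\sum_{s'}T_a(s,s')\max_{a'}Q^*_\gamma(s',a').\tag{1}$$
The controller of [1], [2], run with exact parameters, is
$$a_n\in\arg\max_a\sum_s P(s_n=s\mid y_0,\dots,y_{n-1},o_n)\,Q_\gamma^*(s,a).\tag{2}$$

### B. Equivalence

Data are collected under a behavior policy $\mu(a|o)>0$. Two models, possibly with different state sets, are *equivalent* if they give $(y_n)$ the same law. They then have the same likelihood on every sample.

The Gaussian characteristic function has no zeros, so equivalence is the same as equality of the laws of $(o_n,a_n,\bar r_n)_{n\ge0}$. Dividing out the factors $\mu(a_n|o_n)$, it is also the same as equality of the laws of $(o_n,\bar r_n)_{n\ge0}$ under every fixed action sequence. Hence equivalent models agree under every *noise-free policy*, meaning a rule that chooses $a_n$ from $o_0,a_0,\bar r_0,\dots,o_n$.

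## III. The Range of the Q-function over Equivalent Models

We keep the two assumptions of [1].

**Assumption 1.** The state chain under $\mu$ is irreducible and aperiodic. Equivalently, $\sum_aT_a$ is primitive.

**Assumption 2.** $O(o,s)>0$ for all $o$ and $s$.

Fix a model $\mathcal M$ satisfying both, and let $\mathcal E$ be the set of equivalent models that also satisfy both.

Under Assumption 1 the fully observed MDP is communicating. By standard theory [16, Ch. 8–9], there are a constant $g=g(\mathcal M)$, called the *gain*, and a function $h$ such that
$$g+h(s)=\max_a\Big\{r(s,a)+\sum_{s'}T_a(s,s')h(s')\Big\}.\tag{3}$$
The gain is the optimal average reward from every state, and a deterministic stationary policy attains it. Uniformly in $\gamma$,
$$Q^*_\gamma(s,a)=\frac{g}{1-\gamma}+O(1).\tag{4}$$
Thus the gain determines the leading term of every entry of the Q-function. It is continuous in $T$ among communicating models, because $(g,h)$ solves (3) for nearby transitions up to a small uniform error.

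We now define the two ends of the range. Let $v_k=\max_s\max_\pi E_s^\pi R_k$, where $\pi$ ranges over noise-free policies. Conditioning on $s_k$ and the past gives $v_{k+l}\le v_k+v_l$, so we can set
$$g^-=\lim_k v_k/k=\inf_k v_k/k.$$
This is the best average reward of an agent who knows the initial state and afterwards sees only observations and noise-free rewards. Next, with $\rho$ denoting the Perron root, set
$$M_\theta(s,s')=\sum_a e^{\theta r(s,a)}T_a(s,s'),\qquad \Lambda(\theta)=\log\rho(M_\theta),\qquad g^+=\inf_{\theta>0}\frac{\Lambda(\theta)}{\theta}.\tag{5}$$

**Proposition 1 (Main result).**
$$(g^-,g^+)\ \subseteq\ \{g(\mathcal M'):\mathcal M'\in\mathcal E\}\ \subseteq\ [g^-,g^+].$$

No amount of data can therefore exclude any value in $(g^-,g^+)$. The next two subsections prove the proposition.

### A. The upper end

**Lemma 1.** *Equivalent models satisfying Assumption 1 have the same function $\Lambda$, and each has gain at most $g^+$.*

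*Proof.* The number $u_0^\top M_\theta^n\mathbf 1$ is the sum of $E e^{\theta R_n}$ over all fixed action sequences of length $n$. It is therefore the same for equivalent models, and its exponential growth rate is $\Lambda(\theta)$. Under an optimal deterministic stationary policy,
$$e^{\theta ER_n}\le Ee^{\theta R_n}\le u_0^\top M_\theta^n\mathbf 1 .$$
Take logarithms, divide by $n$, and let $n\to\infty$. ∎

To approach this bound we add a hidden coordinate. A *lift* of $\mathcal M$ has states $(s,z)$, where $z$ lies in a finite set carrying a positive probability vector $\nu_s$. The state $(s,z)$ has the observation law and rewards of $s$. The initial law is $u_0(s)\nu_s(z)$, and the transitions satisfy
$$\sum_z\nu_s(z)\,\tilde T_a\big((s,z),(s',z')\big)=T_a(s,s')\,\nu_{s'}(z').\tag{6}$$
Under any fixed action sequence, induction gives
$$P(s_0,\dots,s_n,z_n)=P_{\mathcal M}(s_0,\dots,s_n)\,\nu_{s_n}(z_n).$$
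So a lift is equivalent to $\mathcal M$, and it inherits Assumption 2.

The function $\Lambda$ is analytic and convex, with $\Lambda(0)=\log K$. Hence
$$\Delta(\theta):=\Lambda(\theta)-\theta\Lambda'(\theta)$$
is nonincreasing on $[0,\infty)$ and starts at $\log K>0$. Call $\mathcal M$ *regular* if $\Delta$ has a positive zero, and let $\beta$ be the first one. Since $(\Lambda/\theta)'=-\Delta/\theta^2$, regularity means that the infimum in (5) is attained. In that case $g^+=\Lambda(\beta)/\beta=\Lambda'(\beta)$.

**Lemma 2.** *Let $\mathcal M$ satisfy Assumption 1. Suppose that $\theta>0$, $\Delta=\Delta(\theta)>0$, $0<\delta\le1/\theta$, and*
$$\omega:=\theta^2\delta\,\max_{s,a}\operatorname{dist}\big(r(s,a)-\Lambda'(\theta),\,\delta\mathbb Z\big)\le\Delta/2.\tag{7}$$
*Then $\mathcal M$ has a lift that satisfies Assumption 1 and has gain at least $g^+-2\Delta/\theta$. It has at most $C(\theta)/(\delta\sqrt{\min(\Delta,1)})$ states, where $C(\theta)$ is continuous on $(0,\infty)$.*

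*Proof.* The extra coordinate recommends an action and records a bounded balance of reward still to be collected. See Appendix A. ∎

Condition (7) always holds for $\delta=\sqrt{\min(\Delta,1)}/\theta$. Let $\theta\uparrow\beta$ in the regular case. Otherwise let $\theta\to\infty$ and use $\Delta\le\log K$. In both cases $2\Delta/\theta\to0$, so lifts have gains arbitrarily close to $g^+$.

**Remark 1.** A lift cannot be detected even by a learner who observes $s_n$ exactly. The upper end is therefore unaffected by the quality of the sensor.

### B. The lower end

**Lemma 3.** $\inf_{\mathcal M'\in\mathcal E}g(\mathcal M')=g^-$.

*Proof.* See Appendix B. ∎

**Remark 2.** A finite approximation of the belief MDP, as in [18], does not prove Lemma 3. In our class the state determines the noise-free reward of every action, so an agent who sees the state knows these rewards before acting. The proof couples the outcomes so that this knowledge is almost worthless.

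*Proof of Proposition 1.* The second inclusion follows from Lemmas 1 and 3.

Let $g^-<t<g^+$. By Lemma 3, some $\mathcal M'\in\mathcal E$ has gain below $t$. By Lemmas 1 and 2, $\mathcal M'$ has a lift with gain above $t$. Interpolate linearly between the transitions of this lift and the product transitions $T'_a(s,s')\nu_{s'}(z')$. Every model on the segment satisfies (6) and Assumptions 1 and 2. The product lift has gain $g(\mathcal M')$, since the solution of (3) for $\mathcal M'$ also solves (3) for it. By continuity, some model on the segment has gain $t$. ∎

### C. The number of hidden states

For $N\ge I$, let $g_N$ be the supremum of the gain over members of $\mathcal E$ with at most $N$ states.

**Proposition 2.** *The following hold with positive constants $c,C$ depending on the model.*

*(i) For every regular model, $\ cN^{-2}\le g^+-g_N\le CN^{-1}$.*

*(ii) If, in addition, all the numbers $r(s,a)-g^+$ are integer multiples of one number, then $g^+-g_N\le CN^{-2}$.*

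*(iii) For every $d\ge4$ there is a regular $d$-state model with $g^+-g_N\ge cN^{-(d+1)/(d-1)}$.*

*Proof.* As $\theta\uparrow\beta$, $\Delta$ takes every small positive value. With $\delta=\sqrt\Delta/\theta$, Lemma 2 gives a gap $O(\Delta)$ with $O(1/\Delta)$ states. This is the upper bound in (i).

For (ii), fix $\delta\le1/(2\beta)$ such that every $r(s,a)-g^+$ lies in $\delta\mathbb Z$. For $\theta<\beta$ we have $0\le g^+-\Lambda'(\theta)\le\Delta/\theta$, so $\omega\le\theta\delta\Delta\le\Delta/2$. Lemma 2 now needs only $O(\Delta^{-1/2})$ states.

The lower bounds in (i) and (iii) apply to all of $\mathcal E$, including models that are not lifts. They are proved in Appendix C. ∎

**Remark 3.** Consider the example in the Introduction, with $p=(2-\sqrt3)/4$. There $g^-=p$ and $\Lambda(\theta)=\log(2(1-p+pe^\theta))$. At $e^\beta=(1-p)/p$ we get $\Delta=\log(4\sqrt{p(1-p)})=0$ and $g^+=1/2$. Part (ii) applies, so the exponent 2 in (i) is attained. By (iii), the exponent 1 cannot be replaced by any larger one.

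Let $r_{\rm cyc}$ be the largest mean reward along a cycle of positive-probability transitions. It is the average reward of an agent with perfect luck.

**Corollary 1.** *All members of $\mathcal E$ have the same gain if and only if $g^-=r_{\rm cyc}$.*

*Proof.* Repeating a best cycle gives $\Lambda(\theta)\ge\theta r_{\rm cyc}-C$. Decomposing paths into cycles gives $\Lambda(\theta)\le\theta r_{\rm cyc}+\log K$. So $g^+\le r_{\rm cyc}$, with equality when $\mathcal M$ is not regular. If $g^-=r_{\rm cyc}$, then $g^-=g^+$.

Conversely, suppose that all the gains agree. Then $g^-=g(\mathcal M)=g^+$ by Proposition 1. By Proposition 2(i), $\mathcal M$ is not regular, and so $g^+=r_{\rm cyc}$. ∎

### D. The belief-weighted controller

One might hope that the ambiguity shifts all Q-values equally and cancels in (2). It does not. Let $k\ge0$ and $\alpha:\mathcal O^k\to\mathcal A$, and put $o_j=1$ for $j<0$.

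**Proposition 3.** *Suppose that $g^-<g^+$. There are an equivalent model satisfying Assumption 1 and a number $\gamma_0<1$ with the following property. For every $\gamma\in(\gamma_0,1)$, the controller (2) of that model has, almost surely and at every time, the unique maximizer*
$$a_n=\alpha(o_{n-k+1},\dots,o_n).$$
*For a constant action ($k=0$), the model also satisfies Assumption 2.*

*Proof.* The model occasionally checks whether the agent follows $\alpha$. After a failed check it suspends a profitable lift for a long time. An agent who sees the state knows when a check occurs, but the controller (2) does not, so it always complies. See Appendix D. ∎

## IV. A Numerical Example

Take the four-state model of [1], with
$$T_1=\begin{bmatrix}.6&.2&.1&.1\\.2&.1&.6&.1\\.1&.1&.1&.7\\.4&.1&.1&.4\end{bmatrix},\qquad T_2=\begin{bmatrix}.1&.2&.2&.5\\.1&.6&.1&.2\\.1&.2&.6&.1\\.1&.1&.2&.6\end{bmatrix},$$
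and $r(\cdot,1)=-r(\cdot,2)=(0,0,-20,20)$. The observation distinguishes $\{1,2\}$ from $\{3,4\}$ with error probability $0.05$. Our figures are computed from these matrices as printed. The simulated Q-values reported in [1] are smaller than the matrices imply.

### A. Range of the gain

The optimal fully observed policy is $(2,1,2,1)$, with stationary law $(41,34,85,54)/214$. Hence $g(\mathcal M)=1390/107\approx12.99$. Evaluating (5) gives:

| $e^{20\theta}$ | 5 | 7 | 10 |
|---|---|---|---|
| $\rho(M_\theta)$ | 3.91 | 5.12 | 6.99 |
| $\Lambda(\theta)/\theta$ | 16.93 | 16.78 | 16.89 |

The model is regular, and $g^+\approx16.78$.

States 3 and 4 have the same observation law. Even an agent who is told the previous state therefore earns at most $20\max_{s,a}|T_a(s,3)-T_a(s,4)|=12$ per step, so $g^-\le12$. Every gain strictly between $12$ and $g^+$ belongs to a model that fits these data exactly.

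### B. Range of the controller

Always playing action 2 gives the stationary law $(31,86,89,104)/310$ and the average reward $-30/31$. By Proposition 3, some model in $\mathcal E$ makes (2) play this losing action forever, for all $\gamma$ near one. This happens although the likelihood, the belief filter and the Q-function of that model are all exact.

## V. Conclusion

We determined the values of the normalized Q-function that are compatible with the law of a finite POMDP. They form an interval, whose upper end is approached at a polynomial rate in the number of states for regular models. The belief-weighted controller inherits the ambiguity. A guarantee for HMM estimation-based Q-learning must therefore use something besides goodness of fit, such as the restrictions on states and ranks in [4], [5].

We have not determined the range at a fixed discount factor, or the exact exponent in Proposition 2 for each individual model. We also do not claim that a particular estimator converges to the extreme models. Which equivalent model an over-parametrized recursive estimator selects remains open.

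## Appendix

### A. Construction of the lift (Lemma 2)

*1) Preliminaries.* Let $v$ be a positive right Perron vector of $M_\theta$. Define the *tilted chain* by
$$q(a,s'|s)=e^{\theta r(s,a)-\Lambda(\theta)}\,T_a(s,s')\,v(s')/v(s).\tag{8}$$
It is irreducible and aperiodic. Differentiating the Perron root shows that its stationary mean reward is $\Lambda'(\theta)$. Put $\tilde r=r-\Lambda'(\theta)$. Then the Poisson equation
$$\chi(s)=\sum_{a,s'}q(a,s'|s)\,[\chi(s')-\tilde r(s,a)]\tag{9}$$
has a solution, unique up to a constant. Set
$$B=\max|\tilde r|+\operatorname{span}\chi+1/\theta,\qquad L=10B/\sqrt{\min(\Delta,1)}.$$
The number $B$ is continuous in $\theta$.

Let $p_{s,a}$ be the law with mean $\tilde r(s,a)$ on the adjacent points of $\delta\mathbb Z$. Its variance is at most $\delta\operatorname{dist}(\tilde r(s,a),\delta\mathbb Z)$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
$$\sum_cp_{s,a}(c)\,e^{\pm\theta(c-\tilde r(s,a))}\le e^\omega .$$
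Hence the weights $\kappa_{s,a}(c)=p_{s,a}(c)\,e^{-\theta(c-\tilde r(s,a))-\omega}$ satisfy
$$\sum_c\kappa_{s,a}(c)\le1,\qquad \sum_c\kappa_{s,a}(c)\,e^{\theta(2c-\tilde r(s,a))}\le e^{\theta\tilde r(s,a)}.\tag{10}$$

*2) A finitely supported subsolution.* Let $\psi(t)=(\max\{1-t^2,0\})^2$. For $x\in\delta\mathbb Z$, define
$$\phi(s,x)=v(s)\,e^{-\theta x}\,\psi\Big(\frac{x+\chi(s)}L\Big),\qquad A(s,x)=\sum_{a,c,s'}T_a(s,s')\,\kappa_{s,a}(c)\,\phi(s',x-c).$$
Since $\delta<L$, the function $\phi$ is not identically zero. We claim that
$$A(s,x)>\phi(s,x)\quad\text{whenever }\phi(s,x)>0.\tag{11}$$

Draw $(a,s')$ from $q(\cdot|s)$ and $c$ from $p_{s,a}$, and let $\zeta=\chi(s')-\chi(s)-c$. Then $|\zeta|\le B$, and $E\zeta=0$ by (9). With $t=(x+\chi(s))/L$, substitution gives
$$A(s,x)=v(s)\,e^{-\theta x}\,e^{\Delta-\omega}\,E\psi(t+\zeta/L).$$

The function $\psi$ is $C^1$, has $\psi''\ge-4$ almost everywhere, and is convex on each of the half-lines $t\ge0.6$ and $t\le-0.6$. If $|t|\ge0.7$, Jensen's inequality gives $E\psi(t+\zeta/L)\ge\psi(t)$, because $|\zeta|/L\le0.1$. If $|t|<0.7$, then $\psi(t)>1/4$, and Taylor's formula gives
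$$E\psi(t+\zeta/L)\ge\psi(t)-2B^2/L^2\ge(1-8B^2/L^2)\,\psi(t).$$
In both cases $A/\phi\ge e^{\Delta/2}(1-0.08\min(\Delta,1))>1$. This proves (11).

*3) The lift.* Rescale $\phi$, and hence $A$, so that $\sum_x\phi(s,x)<1$ for every $s$. Where $\phi(s,x)>0$, define the probability distribution
$$F(a,c,s'|s,x)=T_a(s,s')\,\kappa_{s,a}(c)\,\phi(s',x-c)/A(s,x),$$
and write $F(a|s,x)$ for its marginal. The extra coordinate $z$ is either a pair $(x,a)$ of positive weight $\nu_s(x,a)=\phi(s,x)F(a|s,x)$, or a symbol $*$ that carries the remaining weight. There are at most $I(K(2L/\delta+1)+1)\le4IKL/\delta$ states, as required.

Call $a$ the *recommended* action at $(s,x,a)$. When it is played, draw $(c,s')$ from $F(\cdot|s,x)$ conditioned on $a$. Then set $x'=x-c$, draw $a'$ from $F(\cdot|s',x')$, and move to $(s',x',a')$.

Fix $s$ and $a$, and let $\lambda$ be the maximum of $\phi/A$ over the support of $\phi$. By (11), $\lambda<1$. At $z'=(x',a')$, the rows just defined contribute to the left side of (6) the amount
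$$T_a(s,s')\,\nu_{s'}(x',a')\sum_{c:\ \phi(s,x'+c)>0}\kappa_{s,a}(c)\,\frac{\phi(s,x'+c)}{A(s,x'+c)}\ \le\ \lambda\,T_a(s,s')\,\nu_{s'}(x',a').$$
At $z'=*$ they contribute nothing. So the deficit in (6) is nonnegative, and it is positive at every $(s',z')$ with $T_a(s,s')>0$. Its total mass equals the total weight of those $z$ at which $a$ is not recommended. Give each such $z$ the normalized deficit as its transition law under $a$. Then (6) holds.

Since $K\ge2$, every state has an action that is not recommended, and so it can move to a state $(s',*)$. From $(s,*)$ one can move to every $(s',z')$ with $\sum_aT_a(s,s')>0$. Hence the lift satisfies Assumption 1.

*4) The gain.* Always play the recommended action. Then $(s_n,x_n)$ is a finite Markov chain driven by $F$. Start it in a stationary law. Since $c_n=x_n-x_{n+1}$, we have $Ec_n=0$.

By (11), a step has probability at most $T_a(s,s')\kappa_{s,a}(c)\,\phi(s',x')/\phi(s,x)$. These ratios telescope along a path, so their product is bounded by a constant $C$ independent of the path length. Jensen's inequality and (10) give
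$$e^{-n\theta E\tilde r(s_0,a_0)}\le E\exp\Big(\theta\sum_{j<n}\big(2c_j-\tilde r(s_j,a_j)\big)\Big)\le C\,e^{-n\theta\Lambda'(\theta)}\,\mathbf 1^\top M_\theta^n\mathbf 1 .$$
Letting $n\to\infty$ yields $E\tilde r(s_0,a_0)\ge-\Delta/\theta$. The gain is therefore at least
$$\Lambda'(\theta)-\Delta/\theta=\Lambda(\theta)/\theta-2\Delta/\theta\ge g^+-2\Delta/\theta.\qquad∎$$

### B. The least gain (Lemma 3)

*1) No gain is below $g^-$.* Let $\mathcal M'\in\mathcal E$ have gain $g'$. Choose $n_0$ and $c>0$ such that, under $\mu$, every state of $\mathcal M$ has probability at least $c$ at time $n_0$. Let $s,\pi$ attain $v_k$. Run $\mu$ for $n_0$ steps, then run $\pi$ afresh for $k$ steps. Let $R$ be the noise-free reward of those $k$ steps. It has the same law in both models.

In $\mathcal M$,
$$E(R-kg')_+\ge c\,(v_k-kg')\ge ck\,(g^--g').$$
In $\mathcal M'$, equation (3) bounds $R-kg'$ above by a constant plus a sum of $k$ bounded martingale differences. So $E(R-kg')_+=O(\sqrt k)$. Letting $k\to\infty$ gives $g'\ge g^-$.

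*2) Setting aside some observation noise.* Fix $k$. For small $\eta>0$, Assumption 2 makes $\tilde O=(O-\eta/J)/(1-\eta)$ an observation kernel. We recover $O$ by replacing its output with a uniform symbol with probability $\eta$. Let $\tilde{\mathcal M}$ and $\tilde v_k$ refer to $\tilde O$. Since $\tilde v_k$ is a maximum of finitely many continuous functions of $\eta$, we can fix $\eta$ so that $\tilde v_k\le v_k+1$.

*3) Random tables.* A *table* of depth $\ell\ge1$ consists of a symbol $\tilde o$ and, for each action $a$, a reward $\bar r_a$ and a table of depth $\ell-1$. A table of depth zero is empty and has value zero. The value of any other table is $W=\max_a(\bar r_a+W_a)$, where $W_a$ is the value of its $a$th subtable.

For every law $u$ on $\mathcal S$, there is a finitely supported random table of depth $\ell$ with two properties:

(a) Read along any fixed action sequence, it has the law of the observations and noise-free rewards of $\tilde{\mathcal M}$ started from $u$.

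(b) For all $t$, $P(W>t)=\max_\pi P_u^\pi(R_\ell>t)$, where $\pi$ ranges over the noise-free policies of $\tilde{\mathcal M}$.

We construct it by induction. First draw $\tilde o$. For each $a$, draw $\bar r_a$ from its conditional law, and then draw a subtable for the posterior of the next state given $(\tilde o,a,\bar r_a)$. This gives (a), however the $K$ draws are coupled. Couple them so that the variables $\bar r_a+W_a$ are nondecreasing functions of a single uniform variable. Then
$$P(W>t\mid\tilde o)=\max_aP(\bar r_a+W_a>t\mid\tilde o).$$
This is the dynamic programming recursion for the right side of (b), which proves (b).

Now cut the $\ell$ steps into pieces of length $k$. Given the past and its starting state, each full piece has expected reward at most $\tilde v_k$. Under every $\pi$, therefore, $R_\ell$ is at most $\ell\tilde v_k/k+C_k$ plus a centered martingale of variance at most $C_k\ell$. Chebyshev's inequality and (b) give
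$$EW\le\frac{\ell\tilde v_k}k+C_k+\int_0^\infty\min\{1,C_k\ell/t^2\}\,dt=\frac{\ell\tilde v_k}{k}+O_k(\sqrt\ell).\tag{12}$$

*4) The model.* Choose $n$ large enough that $(\sum_aT_a)^n>0$. The new model runs in blocks.

- At the start of a block it holds some $s\in\mathcal S$, initially drawn from $u_0$. It draws $\ell$ uniformly from $\{n,n+1\}$ and a table of depth $\ell$ for the point mass at $s$.
- Its state records $s$, the table, and the actions played so far in the block. It pays the rewards in the table. It emits the symbols in the table, each replaced by a uniform symbol with probability $\eta$.
- At the end of the block it draws the next $s$ from the posterior in $\tilde{\mathcal M}$, given the old $s$, the actions, and the entries read.

Keep only the reachable states. By (a) and induction over blocks, this finite model is equivalent to $\mathcal M$. The replacement of symbols gives Assumption 2. Any $s$ can follow any other after a block of either length, so the model is irreducible. The first state of a block of length $n$ can recur after $2n$ or $2n+1$ steps, so the model is aperiodic.

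No agent collects more than $W$ in a block. By (12), the gain is at most $(v_k+1)/k+O_k(n^{-1/2})$. Let $n\to\infty$ and then $k\to\infty$. ∎

### C. Lower bounds on the number of states (Proposition 2)

Let $\mathcal M$ be regular. Suppose that $\mathcal M'\in\mathcal E$ has at most $N$ states and gain at least $g^+-\varepsilon$, where $0<\varepsilon\le1$. The constants $c,C$ depend only on $\mathcal M$, while $C'$ may also depend on $\mathcal M'$.

Write $H$ for entropy and $[x]_\delta=\lfloor x/\delta\rfloor$. We use the standard bound $H(U)\le\log(1+E|U|)+C$ for integer-valued $U$.

*1) The state tracks the cumulative reward.* Run an optimal deterministic stationary policy of $\mathcal M'$ on a recurrent class, started from its stationary law $m$. Denote the states by $z_n$, and put $S_k=\beta(R_k-kg^+)$. Then $ES_k\ge-\beta k\varepsilon$.

By Lemma 1, $M'_\beta$ has Perron root $e^{\beta g^+}$. Let $l$ be a positive left Perron vector, and set
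$$X_n=\log\frac{m(z_n)}{l(z_n)},\qquad Y=S_k+X_k-X_0.$$
Bounding the chosen action by the sum over all actions gives
$$Ee^Y\le\sum_{z'}\frac{m(z')}{l(z')}\,e^{-k\beta g^+}\big(l^\top (M'_\beta)^k\big)(z')=1.$$
Since $EY=ES_k$, we get $E(e^Y-1-Y)\le\beta k\varepsilon$. Also $e^y-1-y\ge\frac13\min(y^2,|y|)$. Therefore
$$E|Y|\le C\delta\qquad\text{whenever }k\varepsilon\le\delta^2\le1.\tag{13}$$

*2) The cumulative reward has large entropy.* Let $q_s$ be the law of the tilted chain (8) at $\theta=\beta$, started from $s$. Define
$$\mathcal Q(k,\delta)=\max_s\sup_t\ q_s\big(S_k\in[t,t+\delta)\big).$$

For a word $w$ of actions and noise-free rewards, let $P_s(w)$ be the probability in $\mathcal M$ of those rewards when those actions are applied from $s$. Define $P'_z(w)$ in $\mathcal M'$ in the same way. At some time, every state of $\mathcal M'$ has positive probability under $\mu$. Applying the actions of $w$ from that time on, equivalence gives $P'_z(w)\le C'\sum_sP_s(w)$ for all $z$ and $w$.

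Under the optimal policy started from $z$, the word $w$ has probability at most $P'_z(w)$. By (8), our stationary process therefore satisfies
$$P(w)\le C'e^{-S(w)}\sum_sq_s(w),\tag{14}$$
where $S(w)$ is $\beta$ times the sum of $\bar r-g^+$ along $w$.

Let $U_i=[S_{ik}-S_{(i-1)k}]_\delta$. By (14) and the Markov property of the tilted chain,
$$P(U_1=t_1,\dots,U_j=t_j)\le C'\,e^{-\delta\sum_it_i}\,\mathcal Q(k,\delta)^j .$$
Taking expected logarithms gives
$$H(U_1,\dots,U_j)\ge j\big(-\log\mathcal Q(k,\delta)-\beta k\varepsilon-\delta\big)-\log C'.$$

Assume $k\varepsilon\le\delta^2\le1$. By (13), the integers $U_i+[X_{ik}]_\delta-[X_{(i-1)k}]_\delta$ have bounded mean absolute value, and hence bounded entropy. The chain rule and stationarity give
$$H(U_1,\dots,U_j)\le\log N+jH\big([X_k]_\delta\,\big|\,[X_0]_\delta\big)+jC.$$
Divide by $j$ and let $j\to\infty$. The constant $C'$ disappears, and we obtain
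$$H\big([X_k]_\delta\,\big|\,[X_0]_\delta\big)\ge-\log\mathcal Q(k,\delta)-C.\tag{15}$$

*3) Proof of (i).* We use the Berry–Esseen theorem for Markov chains [17]. For a finite irreducible aperiodic chain and an additive functional with positive asymptotic variance, the distribution function of the standardized $k$-step sum is uniformly within $C/\sqrt k$ of the normal one, from any initial state.

For the tilted chain, the asymptotic variance of the reward is the stationary second moment of the martingale difference $\chi(s')-\chi(s)-\tilde r(s,a)$ in (9). If it vanished, $M_\theta$ would be diagonally similar to $e^{\theta g^+}M_0$ for every $\theta$. Then $\Delta\equiv\log K$, contrary to regularity. Hence $\mathcal Q(k,1)\le C/\sqrt k$.

Taking $\delta=1$ and $k=\lfloor1/\varepsilon\rfloor$ in (15) gives
$$\log N\ge H([X_0]_1)\ge\tfrac12\log(1/\varepsilon)-C.\tag{16}$$
Thus $\varepsilon\ge cN^{-2}$.

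*4) Proof of (iii).* Suppose that $1/\delta$ is an integer and $k\varepsilon\le\delta^2$. Then $[X]_1$ is a function of $[X]_\delta$, and $E|X_k-X_0|\le Ck$ by (13). Hence
$$H\big([X_k]_\delta\,\big|\,[X_0]_\delta\big)\le H\big([X_k]_1-[X_0]_1\big)+H\big([X_k]_\delta\,\big|\,[X_k]_1\big)\le\log k+C+\log N-H([X_0]_1).$$
Together with (15) and (16), this yields
$$N\ge\frac{c}{\sqrt\varepsilon\;k\,\mathcal Q(k,\delta)}.\tag{17}$$

Take $K=2$, $\mathcal S=\{0,\dots,d-1\}$, $T_a(s,s')=1/d$, $r(s,a)=2^{s/d}$, and any positive $O$. The model is regular, since $\Delta(\theta)\to\log(2/d)<0$ as $\theta\to\infty$. In the tilted chain the states after the first are independent and identically distributed, with full support. So, given the first state, $S_k$ is determined by a multinomial count vector. Each value of that vector has probability $O(k^{-(d-1)/2})$.

By Hoeffding's inequality, outside an event of probability at most $2d\,e^{-2\log^2k}$, every count is within $\sqrt k\log k$ of its mean. Call such count vectors *typical*.

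For a nonzero integer vector $(n_s)$, the number $\sum_sn_s2^{s/d}$ is a nonzero algebraic integer in a field of degree $d$. Its norm has modulus at least one, and its conjugates have modulus at most $2d\max_s|n_s|$. Distinct typical count vectors therefore give values of $S_k$ that differ by at least $\beta(4d\sqrt k\log k)^{-(d-1)}$.

Choose $k=\lfloor\varepsilon^{-1/(d+1)}\rfloor$ and $\delta=1/\lfloor k^{d/2}\rfloor$, so that $k\varepsilon\le\delta^2$. For small $\varepsilon$ the separation above exceeds $\delta$, and so $\mathcal Q(k,\delta)\le Ck^{-(d-1)/2}$. By (17),
$$N\ge c\,\varepsilon^{-1/2}k^{(d-3)/2}\ge c\,\varepsilon^{-(d-1)/(d+1)}.$$
Larger values of $\varepsilon$ are covered by decreasing $c$. ∎

### D. Prescribing the controller (Proposition 3)

*1) Preliminaries.* By Proposition 1, we may start from a member of $\mathcal E$ with gain $g_0<g^+$. If $k\ge1$, append the last $k$ observations to its state, drawing each observation on arrival and then emitting it deterministically. This preserves equivalence and the gain. It also preserves Assumption 1, because $O>0$.

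Call the result the *base model*. The prescribed action is now a function $\alpha(s)$ of its state, and the controller knows $\alpha(s_n)$. By Lemmas 1 and 2, the base model has a lift that satisfies Assumption 1 and has gain $g_1>g_0$.

*2) The model.* Let $\eta,\eta'\in(0,1)$. There are *on* states $(s,z,b)$, where $(s,z)$ is a state of the lift and $b\in\{0,1\}$, and *off* states $s$. Observations and rewards are those of $s$. On each arrival at an on state, $b$ is drawn independently with $P(b=1)=\eta$. The process starts on, with the initial law of the lift, and moves as follows.

- From an on state with $b=0$ or $a=\alpha(s)$, it moves by the lift and stays on.
- From an on state with $b=1$ and $a\ne\alpha(s)$, it moves to the off state $s'\sim T_a(s,\cdot)$.
- From an off state it draws $s'\sim T_a(s,\cdot)$. With probability $\eta'$ it switches on, with $z'\sim\nu_{s'}$.

Fix an action sequence. By induction using (6), the path of $s$ has the law of the base model. Moreover, given the path so far and that the process is on, $z$ has law $\nu_s$ and $b$ is independent of it. So the model is equivalent to $\mathcal M$.

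The on states communicate aperiodically through states with $b=0$. The off states communicate with each other, and each of the two sets can reach the other. Thus Assumption 1 holds. If $k=0$, Assumption 2 is inherited.

*3) Its Q-function.* Consider the MDP on the on states in which only $\alpha(s)$ is allowed when $b=1$. It is communicating. Following the optimal policy of the lift whenever $b=0$, and using (3) for the lift, shows that its gain $g_2$ is at least $g_1-C\eta$. Fix $\eta$ so that $g_2>g_0$.

From now on, $O(1)$ terms are bounded independently of $\gamma$ and $\eta'$. The optimal discounted value of this restricted MDP is $V_{\rm on}=g_2/(1-\gamma)+O(1)$. Let $\bar V(s)$ be its average over $z$ and $b$, and define $V_{\rm off}$ by
$$V_{\rm off}(s)=\max_a\Big\{r(s,a)+\gamma\sum_{s'}T_a(s,s')\big[(1-\eta')V_{\rm off}(s')+\eta'\bar V(s')\big]\Big\}.$$
This is the Bellman equation of the base model with discount factor $\tilde\gamma=\gamma(1-\eta')$ and an added reward $\gamma\eta'\,(g_2/(1-\gamma)+O(1))$. Since $\gamma\eta'=\gamma-\tilde\gamma\le1-\tilde\gamma$, equation (4) gives
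$$V_{\rm off}=\frac{g_2}{1-\gamma}-\Gamma+O(1),\qquad \Gamma=\frac{g_2-g_0}{1-\tilde\gamma}\ge\frac{g_2-g_0}{1-\gamma+\eta'}.$$

Choose $\eta'$ small and $\gamma_0$ near one, so that $\gamma\Gamma$ is as large as needed for all $\gamma>\gamma_0$. Deviating from $\alpha$ when $b=1$ is then strictly worse than complying. Hence $(V_{\rm on},V_{\rm off})$ solves the Bellman equation of the whole model, and
$$Q^*_\gamma\big((s,z,b),a\big)=\frac{g_2}{1-\gamma}-\gamma\Gamma\,\mathbf 1\{b=1,\ a\ne\alpha(s)\}+O(1).$$

*4) Its controller.* Suppose that the controller has followed $\alpha$ so far. Its belief is then supported on the on states, and it gives $b=1$ probability exactly $\eta$. In (2), the score of $\alpha(s_n)$ therefore exceeds that of every other action by at least $\gamma\eta\Gamma-O(1)$. This is positive for our choice of $\eta'$ and $\gamma_0$. Induction on $n$ completes the proof. ∎
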